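# Simultaneous Risk Optimization in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

One sup-norm estimate of the CDF of returns evaluates a fixed policy under every Lipschitz risk functional, at a cost independent of the number of functionals. We ask whether one dataset can likewise yield a near-optimal policy for every functional. We determine the minimax number of episodes, up to logarithmic factors, in tabular Markov decision processes (MDPs) with unknown transitions and reward laws. Estimating the optimal values of all Lipschitz risks takes $\widetilde\Theta(H^2SA/\varepsilon^2)$ episodes, but producing the policies takes $\widetilde\Theta(H^2SA/\varepsilon^3)$. For risks that are also stable under small shifts of the return, and small $\varepsilon$, the rates are $\widetilde\Theta(HSA/\varepsilon^2)$ and $\widetilde\Theta(HSA/\varepsilon^3)$. The latter lower bound already holds for distortion risks. We also find the rate for every finite number of functionals.

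## 1 Introduction

In risk-sensitive reinforcement learning (RL), the goal is a policy that maximizes a functional of the distribution of returns. The functional is often unknown when the data are collected, since users of one system differ in their attitudes to risk. Risk-conditioned agents are therefore trained once and handed a risk functional at deployment (Choi et al., 2021; Yoo et al., 2024). To our knowledge, the amount of data such an agent needs has remained open.

For evaluation, off-policy risk assessment gives a clean answer. Huang et al. (2022) estimate the CDF of a fixed policy through a CDF Bellman equation and plug it into each functional. A single sup-norm error bound then covers all Lipschitz risks. One might expect optimizing all risks to be just as cheap.

We show that it is not. We extend the plug-in idea from one CDF to the set of all achievable CDFs, and obtain the following minimax rates for a worst-case family $\mathcal R$ of a given size. *Regular* risks (§3.3) include distortion risks with Lipschitz distortion, and mean-variance.

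| Task, for all $\rho\in\mathcal R$ at once | Lipschitz risks | Regular risks ($\varepsilon\le 1/H$) |
|---|---|---|
| Estimate the optimal value | $H^2SA/\varepsilon^2$ | $HSA/\varepsilon^2$ |
| Output a near-optimal policy | $\frac{HSA}{\varepsilon^2}\min\{H+\log\lvert\mathcal R\rvert,\frac H\varepsilon\}$ | $\frac{HSA}{\varepsilon^2}\min\{1+\log\lvert\mathcal R\rvert,\frac1\varepsilon\}$ |

Our contributions are:

1. An exploration scheme that needs no simulator and no knowledge of the risks (§4).
2. A sup-norm guarantee for the whole set of achievable CDFs, proved by chaining inside the Bellman equation. It yields all optimal values, and policies for all quasi-convex risks (§5).
3. Policies for arbitrary families of Lipschitz risks (§6).
4. Matching lower bounds, including the $\varepsilon^{-3}$ barrier and the extra factor of $H$ (§7).

## 2 Related Work

Simultaneous guarantees for a fixed policy are due to Huang et al. (2021, 2022) and Chandak et al. (2021). Leqi et al. (2022) and Wan et al. (2026) extend them to learning, in supervised problems and contextual bandits respectively, at rate $\varepsilon^{-2}$. Both rely on uniform convergence over a class of bounded complexity. Policies that react to real-valued past rewards do not form such a class.

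For one risk given in advance, Bastani et al. (2022) obtain regret of order $S^{3/2}\sqrt{AK}$ over $K$ episodes for weighted-quantile objectives, up to horizon and Lipschitz factors. Chen et al. (2024) obtain $\sqrt K$ regret for any Lipschitz risk with known reward laws. Sharp rates are known for CVaR (Wang et al., 2023; Chen, 2026). Our bounds scale with the Lipschitz constant and do not improve on these CVaR rates.

The closest works explore once for many objectives. For expected returns, all reward functions together cost order $S^2A/\varepsilon^2$ (Jin et al., 2020; Ménard et al., 2021). Finite or low-dimensional reward families are cheaper (Zhang et al., 2020; Wu et al., 2021; Ridel and Cohen, 2026; Chen and Zhang, 2026). Lazzati and Metelli (2025) treat families of expected utilities, with a simulator and known deterministic rewards. All these objectives are linear in the law of the trajectory. For regular risks, rounding the rewards and learning every kernel in total variation gives $\mathrm{poly}(H)S^2A/\varepsilon^3$. We know of no earlier lower bound beyond $\varepsilon^{-2}$.

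We borrow several techniques. The exploration scheme combines delayed Q-learning (Strehl et al., 2006) with $1/n$ bonuses (Ménard et al., 2021). Absorbing variance into a quadratic potential follows Lee and Oh (2025). Matching a target by mixing best responses follows Syed and Schapire (2007) and Miryoosefi et al. (2019), and simulating from stored samples follows Mandel et al. (2016). The lower bounds use the tree of Domingues et al. (2021), soft covering (Wyner, 1975), and the idea of decoding a kernel from the output policies (Jin et al., 2020).

## 3 Preliminaries

### 3.1 Problem Setting

The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and initial state $s_1$. Write $x=(h,s,a)$ and $M=HSA$. The unknown kernel $P_x$ is an arbitrary joint law of the reward $r\in[0,1]$ and the next state $s'$. Policies may be randomized and history-dependent, and may be mixed at the start of an episode.

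Let $F^\pi$ be the law of the return $Z=\sum_h r_h$ under $\pi$, identified with its CDF. The set $\mathcal C$ of all $F^\pi$ is convex. Write $F(I)$ for the mass of a set $I$, and $F(u)=\int u\,dF$. Let $\mathcal I$ consist of all open and closed half-lines in both directions, together with $\emptyset$ and $\mathbb R$. Then
$$\|F-G\|_\infty=\sup_{I\in\mathcal I}\,[F(I)-G(I)].$$
Let $\mathcal U$ be the set of finite convex combinations of the indicators $\mathbb 1_I$, $I\in\mathcal I$.

Throughout, $\varepsilon,\delta\in(0,1/2]$, and $c,C$ denote universal constants. We set
$$\lambda=\log\frac M{\varepsilon\delta},\qquad L=\Big\lceil\log_2\frac4\varepsilon\Big\rceil,\qquad \gamma=\frac{\varepsilon}{100(L+1)} .$$
A tilde hides powers of $\lambda$.

### 3.2 Bellman Equation for Achievable CDFs

For $u\in\mathcal U$ and accumulated reward $b$, define
$$V^u_{H+1}(s,b)=u(b),\quad Q^u_h(s,a,b)=P_x\big[V^u_{h+1}(s',b+r)\big],\quad V^u_h=\max_aQ^u_h. \tag{1}$$
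For $u=\mathbb 1_{(-\infty,t]}$, with a fixed policy in place of the maximum, this is the CDF Bellman equation at $t-b$ (Sobel, 1982; Huang et al., 2022). By backward induction (cf. Bäuerle and Rieder, 2014),
$$V^u:=V_1^u(s_1,0)=\max_{F\in\mathcal C}F(u).$$
These numbers determine $\mathcal C$ in the sup norm.

**Lemma 3.1.** *For any distribution $F$ and nonempty convex set $\mathcal K$ of distributions,*
$$\inf_{G\in\mathcal K}\|F-G\|_\infty=\sup_{u\in\mathcal U}\Big[F(u)-\sup_{G\in\mathcal K}G(u)\Big].$$

### 3.3 Risk Functionals

A functional $\rho$ of distributions on $\mathbb R$ is:

- *Lipschitz* if $|\rho(F)-\rho(G)|\le\|F-G\|_\infty$;
- *regular* if it is Lipschitz and $|\rho(F_Z)-\rho(F_{Z'})|\le\eta$ whenever $|Z-Z'|\le\eta$ almost surely;
- *quasi-convex* if its sublevel sets are closed under mixing.

Other Lipschitz constants are handled by rescaling $\varepsilon$. Up to such a rescaling, a distortion risk $\rho_g(F)=\int_0^1g(1-F(t))\,dt$ is regular when $g$ is nondecreasing and Lipschitz with $g(0)=0$ and $g(1)=1$. Lower-tail CVaR and mean minus variance, applied to the return clipped to $[0,1]$, are regular and quasi-convex. The probability of reaching a threshold is Lipschitz but not regular.

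We put $d=H$ for families of Lipschitz risks and $d=1$ for families of regular risks. When $d=1$, the learner rounds every reward down to a multiple of $1/\lceil H/\varepsilon\rceil$. This changes all values by at most $\varepsilon$ (Appendix A.1), and the upper-bound analysis then refers to the rounded MDP.

### 3.4 Simultaneous Assessment and Optimization

Let $\rho^*=\sup_\pi\rho(F^\pi)$, and fix a family $\mathcal R$ independently of the data. A learner plays a fixed number of episodes and then gives an answer for every $\rho\in\mathcal R$.

- It *assesses* $\mathcal R$ if, with probability at least $1-\delta$, every answer is a number within $\varepsilon$ of $\rho^*$.
- It *optimizes* $\mathcal R$ if, with probability at least $1-\delta$, every answer is a policy with $\rho(F^\pi)\ge\rho^*-\varepsilon$.

> **Algorithm 1**
> 1. Explore, obtaining two independent samples from each kernel (§4).
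> 2. From the first sample, form the empirical MDP and its set $\widehat{\mathcal C}$ of achievable CDFs.
> 3. For each $\rho$, report $\widehat\rho^{\,*}=\max_{\widehat{\mathcal C}}\rho$ and a mixture of policies that are greedy for the empirical version of (1) (§5, §6).

Our results concern the number of episodes. We do not claim that Step 3 is computationally efficient.

## 4 Risk-Agnostic Exploration

Given counts $n(x)$ and a threshold $\kappa$, let $\beta(x)=\min\{1,\kappa/n(x)\}$, with $\beta(x)=1$ if $n(x)=0$. We measure how poorly any policy is covered by
$$W_{H+1}=0,\qquad W_h(s)=\max_a\min\{1,\beta(x)+P_xW_{h+1}\}. \tag{2}$$

**Lemma 4.1.** *Let $\kappa\ge C\lambda$ be at most polynomial in $M/(\varepsilon\delta)$. There is a two-phase procedure using $\widetilde O(M(\kappa+H)/\varepsilon)$ episodes, whose first phase fixes counts $n(x)\in\{0\}\cup[\kappa,\infty)$. With probability at least $1-\delta$, we have $W_1(s_1)\le4\gamma$ and the second phase visits each $x$ at least $2n(x)$ times.*

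We regard the second-phase outcomes at $x$ as read from an i.i.d. sequence independent of the first phase. The first $n(x)$ entries form the first sample, with empirical law $\widehat P_x$. The next $n(x)$ form the second sample. If $n(x)=0$, let $\widehat P_x$ be the point mass at $(0,s_1)$. Hats denote quantities computed from $\widehat P$. The set $\widehat{\mathcal C}$ is a polytope, so the maximum in Algorithm 1 exists.

## 5 Simultaneous Assessment

A union bound over an $\varepsilon$-net of $\mathcal U$ would cost a factor $1/\varepsilon$. We avoid it by solving (1) at all resolutions of $u$ together and tracking one potential of the solutions. Let $\kappa_0=C(L+1)d\lambda/\gamma$.

**Proposition 5.1.** *Let $\kappa\ge\kappa_0$, and condition on counts with $W_1(s_1)\le4\gamma$. There are policies $\pi_u$, computed from $\widehat P$, such that with probability at least $1-\delta$, for all $u\in\mathcal U$,*
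$$V^u\le\widehat V^u+\varepsilon,\qquad \widehat V^u\le F^{\pi_u}(u)+\varepsilon .$$

By Lemma 3.1, the sup-norm Hausdorff distance between $\mathcal C$ and $\widehat{\mathcal C}$ is then at most $\varepsilon$. The plug-in principle therefore applies to optimal values.

**Theorem 5.2.** *With $\widetilde O(Md/\varepsilon^2+MH/\varepsilon)$ episodes, Algorithm 1 assesses all Lipschitz risks ($d=H$) or all regular risks ($d=1$). It also optimizes all the quasi-convex ones.*

## 6 Simultaneous Optimization

Closeness of the two sets does not tell us which policy realizes a given CDF. A policy that attains it in the empirical MDP may do so by fitting the noise. We can prevent this with fresh simulated episodes for each functional, or with enough data to evaluate all greedy policies.

**Theorem 6.1.** *Algorithm 1 optimizes any family $\mathcal R$, finite or infinite, of Lipschitz risks ($d=H$) or regular risks ($d=1$) with*
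$$\widetilde O\Big(\frac M{\varepsilon^2}\min\Big\{d+\log|\mathcal R|,\ \frac d\varepsilon\Big\}+\frac{MH}\varepsilon\Big)$$
*episodes. Exploration uses only $d$ and $|\mathcal R|$, and not the functionals themselves.*

The last term is dominated by the first when $d=H$ or $\varepsilon\le1/H$.

## 7 Lower Bounds

**Theorem 7.1.** *Let $S\ge16$, $H\ge4\log_2S$, $\varepsilon\le c/\log M$ and $\delta=0.1$. The following hold for Lipschitz risks with $d=H$, and for distortion risks with 3-Lipschitz $g$ with $d=1$. They hold even if returns lie in $[0,1]$ and the family is revealed in advance.*

1. *There is a single convex functional that needs $cMd/\varepsilon^2$ episodes to assess or to optimize.*
2. *If $\log N\ge C(d+\log M)$, there is a family of at most $N$ functionals that needs $cM\varepsilon^{-2}\min\{\log N,d/\varepsilon\}$ episodes to optimize.*

*In particular, optimizing all Lipschitz risks needs $\Omega(H^2SA/\varepsilon^3)$ episodes, and optimizing all such distortion risks needs $\Omega(HSA/\varepsilon^3)$.*

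For smaller $N$, part 1 is within a factor $O(\log M)$ of the leading term in Theorem 6.1. This establishes the table in §1.

The idea behind part 2 is as follows. Suppose a reward takes about $1/\varepsilon$ values. At accuracy $\varepsilon$, a risk functional can name any subset $B$ of them and demand that a certain action be taken almost only on $B$, with a prescribed total probability. The demand is always feasible, so the optimal value says almost nothing about the reward law. Meeting the demand for every $B$, however, requires knowing that law to accuracy $O(\varepsilon)$ in total variation.

## 8 Discussion

The simultaneous guarantee of risk assessment extends to optimal values and to policies for quasi-convex risks. For general risks, it costs a factor $1/\varepsilon$ to extend it to policies, even with 16 states, two actions and horizon 16.

Three questions remain. Our hard distortions are neither convex nor concave, so the rate for concave distortions is open. Our hard instances use rewards with at least order $1/\varepsilon$ values, and we have not determined the rate for smaller supports. Finally, for regular risks with $\varepsilon>1/H$, we do not know whether the additive term $H^2SA/\varepsilon$ can be removed.

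## A Proofs for the Preliminaries (Section 3)

### A.1 Brackets, Duality and Rounding (Proof of Lemma 3.1)

Let $\nu$ be a finite measure on $\mathbb R$ and $\zeta>0$. Cut the line at $O(1+\nu(\mathbb R)/\zeta)$ quantiles, so that each open gap has mass at most $\zeta$. Let $\mathcal I_0$ consist of $\emptyset$, $\mathbb R$ and the half-lines ending at these points. Every $I\in\mathcal I$ then has $I^-\subseteq I\subseteq I^+$ with $I^\pm\in\mathcal I_0$ and $\nu(I^+\setminus I^-)\le\zeta$. We call $\mathcal I_0$ a family of *$\zeta$-brackets* for $\nu$.

In Lemma 3.1, "$\ge$" is immediate. For the converse, take $\zeta$-brackets for $F$. Then $\|F-G\|_\infty\le\zeta+\max_{I\in\mathcal I_0}[F(I)-G(I)]$ for every $G$. Apply the minimax theorem on the simplex over $\mathcal I_0$, and let $\zeta\to0$. ∎

Rounding moves each return by at most $\varepsilon$. A policy for the rounded MDP can be run in the original one. Conversely, any policy can be imitated in the rounded MDP by drawing the discarded part of each reward from its conditional law given $x$, the rounded reward and $s'$. So for regular $\rho$, both policy values and $\rho^*$ change by at most $\varepsilon$.

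### A.2 Jensen's Inequality under Sampling

Let $\phi(y)=ay+\omega y^2/\eta$ on $[0,\eta]$, with $a\in[0,2]$ and $\omega\in(0,1]$. This function is increasing and 4-Lipschitz.

**Lemma A.1.** *Let each $\xi_i$ have law $P$ given the past, and let $f_i$ be a $[0,\eta]$-valued function determined by the past. Each of the following holds with probability at least $1-e^{-t}$:*

*(a) $\sum_{i\le n}[\phi(Pf_i)-\phi(f_i(\xi_i))]\le16\eta t/\omega$.*

*(b) For fixed $f$ and the empirical law $\widehat P$ of $\xi_1,\dots,\xi_n$, we have $\phi(\widehat Pf)\le P\phi(f)+16\eta t/(\omega n)$.*

*Proof.* Let $\sigma_i^2=\mathrm{Var}_Pf_i$, so that $P\phi(f_i)=\phi(Pf_i)+\omega\sigma_i^2/\eta$. Consider martingale differences $X_i\le4\eta$ with conditional variances at most $16\sigma_i^2$. Use $e^y\le1+y+y^2$ for $y\le1$ and the Chernoff bound with parameter $\omega/(16\eta)$. With probability at least $1-e^{-t}$,
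$$\sum_iX_i\le\frac\omega\eta\sum_i\sigma_i^2+\frac{16\eta t}\omega .$$
For (a), take $X_i=P\phi(f_i)-\phi(f_i(\xi_i))$. For (b), take $X_i=4(f(\xi_i)-Pf)$ and use $\phi(\widehat Pf)\le\phi(Pf)+4(\widehat Pf-Pf)_+$. ∎

**Lemma A.2.** *Fix a finite nonempty $\Gamma\subset\mathbb R$ and a $[0,\eta]$-valued function $G$. For $\mathbf I\in\mathcal I^q$, put*
$$f_{\mathbf I}(r,s')=G\big(s',(\mathbb 1\{r+z\in I_i\})_{i\le q,\,z\in\Gamma}\big).$$
*With probability at least $1-e^{-t}$, for all $\mathbf I$,*
$$\phi(\widehat Pf_{\mathbf I})\le P\phi(f_{\mathbf I})+\frac{C\eta\,(q\log(2n|\Gamma|)+t)}{\omega n}.$$

*Proof.* Take $(1/n)$-brackets for $\nu=\sum_{z\in\Gamma}\mathrm{Law}_P(r+z)$. Let $E$ be the event that $r+z\in I_i^+\setminus I_i^-$ for some $i,z$, so that $P(E)\le q/n$. Define $f^+=\eta$ on $E$ and $f^+=f_{\mathbf I}$ elsewhere. Then $f_{\mathbf I}\le f^+$ and $P\phi(f^+)\le P\phi(f_{\mathbf I})+4\eta q/n$. The function $f^+$ depends only on the brackets, so there are at most $(Cn|\Gamma|)^{2q}$ choices. Apply Lemma A.1(b) to each. ∎

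We will also use $\psi(y)=(y+y^2)/2$ on $[0,1]$. It is $\frac32$-Lipschitz and satisfies $y/2\le\psi(y)\le1$.

## B Proofs for Exploration (Section 4)

**First phase.** Let $t=C\lambda$, with $\kappa\ge2t$, and let $J=\lceil32Ht/\gamma\rceil$. Choose $K=\widetilde O(M(\kappa+H)/\varepsilon)$ so that
$$K\gamma\ge M\big(J+2\kappa(2+\log K)\big).$$
Note that $\log K=O(\lambda)$. Let $\beta_k$ and $W^k$ be given by (2) for the visit counts before episode $k$. Both are nonincreasing in $k$.

The learner keeps numbers $v_k(x)$, initially 1. In episode $k\le K$ it plays greedily for
$$\overline W^k_h(s)=\max_a\min\{1,\ 2\beta_k(x)+\gamma/H+v_k(x)\},\qquad\overline W^k_{H+1}=0.$$
At each visit to $x$ it records $\overline W^k_{h+1}(s')$. After each block of $J$ visits, it replaces $v(x)$ by the average of that block's records, with effect from the next episode.

We claim that $\overline W^k_h\ge\psi(W^k_h)$. Apply Lemma A.1(a) to every block, with $f_i=W^{k_i}_{h+1}$, where $k_i$ is the episode of the $i$th visit in the block. Unfinished blocks are padded with $f_i=0$. By induction on $k$, either $v_k(x)=1$ or
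$$v_k(x)\ge\frac1J\sum_i\psi\big(W^{k_i}_{h+1}(s_i')\big)\ge\frac1J\sum_i\psi\big(P_xW^{k_i}_{h+1}\big)-\frac\gamma H\ge\psi\big(P_xW^k_{h+1}\big)-\frac\gamma H .$$
The claim follows because $\psi$ is $\frac32$-Lipschitz.

Each value of $v(x)$ is used in at most $J$ visits. Along the played trajectories, therefore,
$$\sum_kv_k(x^k_h)\le SAJ+\sum_k\overline W^k_{h+1}(s^k_{h+1}).$$
The values of $\beta_k(x)$ over the visits to one $x$ sum to at most $\kappa(2+\log K)$. Unrolling in $h$ gives $\sum_k\overline W_1^k(s_1)\le2K\gamma$. Since $W_1^{K+1}\le W_1^k\le2\overline W_1^k$, we get $W_1^{K+1}(s_1)\le4\gamma$.

Let $n(x)$ be the final count if it is at least $\kappa$, and 0 otherwise. This leaves $\beta$ unchanged.

**Second phase.** Replay each of the $K$ policies 20 times. Let $\mu(x)$ be the sum of the $K$ policies' probabilities of visiting $x$. We use the multiplicative Chernoff bounds for adapted indicators, each of which fails with probability at most $e^{-t}$. They give $n(x)\le2\mu(x)+t$, and at least $10\mu(x)-t$ second-phase visits. If $n(x)\ge\kappa\ge2t$, the latter number is at least $2n(x)$. A union bound over all $x$ and all blocks proves Lemma 4.1. ∎

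## C Proofs for Simultaneous Assessment (Section 5)

### C.1 Chaining (Proof of Proposition 5.1)

**Resolutions.** Let $\mathcal U_\ell$ be the set of averages of $2^\ell$ indicators from $\mathcal I$. Split $u\in\mathcal U$ as $u^\uparrow+u^\downarrow$ according to the direction of its half-lines, assigning $\mathbb R$ to $u^\uparrow$. Put $u_{-1}=0$ and
$$u_\ell=2^{-\ell}\big(\lfloor2^\ell u^\uparrow\rfloor+\lfloor2^\ell u^\downarrow\rfloor\big),\qquad\eta_\ell=2^{1-\ell},\qquad0\le\ell\le L.$$
Writing each floor as a sum of indicators of level sets shows that $u_\ell\in\mathcal U_\ell$. It uses only $\emptyset$ and sets occurring in $u$. Moreover,
$$0\le u_\ell-u_{\ell-1}\le\eta_\ell,\qquad0\le u-u_L\le\varepsilon/2.$$
Let $\pi_u$ be greedy for $\widehat Q^{u_L}$, with ties broken by index.

Write $\mathbf V_h=(V_h^{u_\ell})_{\ell=0}^L$, and define $\mathbf Q_h,\widehat{\mathbf V}_h,\widehat{\mathbf Q}_h$ likewise. The recursion (1) is monotone and commutes with adding constants. So all these vectors lie in the convex set
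$$\mathcal V=\{v:\ 0\le v_\ell-v_{\ell-1}\le\eta_\ell\text{ for all }\ell,\ v_L\le1\},\qquad v_{-1}=0.$$

**The potential.** Let $\alpha=2\gamma(L+1)=\varepsilon/50$, and define
$$\phi_\ell(y)=(1+2\gamma\ell)y+\frac{\gamma y^2}{\eta_\ell},\qquad\Psi(v)=\sum_{\ell=0}^L\phi_\ell(v_\ell-v_{\ell-1}).$$
On $[0,\eta_\ell]$, the derivative $\phi_\ell'$ lies in $[1+2\gamma\ell,\,1+2\gamma(\ell+1)]$. Hence $v_L\le\Psi(v)\le(1+\alpha)v_L\le2$ on $\mathcal V$. Also $\partial_\ell\Psi=\phi_\ell'-\phi'_{\ell+1}\le0$ for $\ell<L$.

If the action $a$ is greedy for $u_L$, then $\mathbf Q_h(s,a,b)\le\mathbf V_h(s,b)$ coordinatewise, with equality in coordinate $L$. Thus
$$\Psi(\mathbf V_h(s,b))\le\Psi(\mathbf Q_h(s,a,b)), \tag{3}$$
and the same holds with hats.

**From the empirical model to the true model.** Fix $x$ at step $h$ with $n(x)>0$, and condition on the samples at later steps. Let $\Gamma$ be the set of sums $r_{h+1}+\dots+r_H$, where each $r_j$ is a reward in the support of $\widehat P$ at step $j$. In general $|\Gamma|\le(SAK)^H$, and after rounding $|\Gamma|\le H\lceil H/\varepsilon\rceil+1$. In both cases $\log|\Gamma|=O(d\lambda)$.

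The value $\widehat V^{u_\ell}_{h+1}(s',b+r)$ is a fixed function of $s'$ and of the values $u_\ell(b+r+z)$, $z\in\Gamma$. Translates of half-lines are half-lines. So, for all $u$ and $b$, the difference between levels $\ell$ and $\ell-1$ has the form in Lemma A.2 with $q\le2^{\ell+1}$. Here we clip $G$ to $[0,\eta_\ell]$, which does not affect these differences. Since $\eta_\ell q\le4$, each level contributes at most $Cd\lambda/(\gamma n(x))$. Summing over levels and taking a union bound over $x$,
$$\Psi(\widehat{\mathbf Q}_h(s,a,b))\le P_x\Psi(\widehat{\mathbf V}_{h+1}(s',b+r))+\kappa/n(x)\quad\text{for all }u,b. \tag{4}$$

Let $U_h(s,b)$ be the true expected value of $u_L(Z)$ under $\pi_u$, starting from $(h,s,b)$. We claim that
$$\Psi(\widehat{\mathbf V}_h(s,b))\le(1+\alpha)U_h(s,b)+2W_h(s). \tag{5}$$
This holds at $h=H+1$. At step $h$, let $x$ contain the greedy action. If $\beta(x)+P_xW_{h+1}\ge1$, then $W_h(s)=1$ and (5) is trivial. Otherwise $\beta(x)=\kappa/n(x)$. Then (3), (4) and the induction hypothesis bound the left side by $(1+\alpha)U_h+2P_xW_{h+1}+\beta(x)$, which proves (5).

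Taking $h=1$ gives $\widehat V^u\le F^{\pi_u}(u)+\varepsilon/2+\alpha+8\gamma\le F^{\pi_u}(u)+\varepsilon$.

**From the true model to the empirical model.** Let $\widehat W$ be given by (2) with $\widehat P$. Since $\widehat W_{h+1}$ is independent of the sample at $x$, Lemma A.1(b) gives $\psi(\widehat P_x\widehat W_{h+1})\le P_x\psi(\widehat W_{h+1})+\kappa/n(x)$.

It follows by induction that $\psi(\widehat W_h)\le3W_h$. Indeed, for the action maximizing $\widehat W_h(s)$, either $W_h(s)=1$ or
$$\psi(\widehat W_h(s))\le\tfrac52\beta(x)+3P_xW_{h+1}\le3W_h(s).$$
Hence $\widehat W_1(s_1)\le24\gamma$.

Every $F^\pi$ is at most $A^H$ times the return law of the uniformly random policy. Take $\gamma A^{-H}$-brackets $\mathcal I_0$ for that law. In the rounded case, use instead the brackets ending at the lattice points of $[0,H]$. In both cases $\mathcal I_0$ is nonrandom and $\log|\mathcal I_0|=O(d\lambda)$. Replacing each half-line of $u$ by its lower bracket gives $u^-\le u$ with $V^u\le V^{u^-}+\gamma$.

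Consider functions built from $\mathcal I_0$. At level $\ell$ there are at most $|\mathcal I_0|^{2^{\ell+1}}$ pairs $(u_\ell,u_{\ell-1})$. Restrict $b$ to sums of rewards in the supports of $\widehat P$ at steps before $h$. There are $e^{O(d\lambda)}$ such sums, and they are independent of the sample at $x$. Lemma A.1(a) and a union bound give
$$\Psi(\mathbf Q_h(s,a,b))\le\widehat P_x\Psi(\mathbf V_{h+1}(s',b+r))+\kappa/n(x).$$
The induction for (5), with the two models exchanged, yields $\Psi(\mathbf V_h)\le(1+\alpha)\widehat V_h^{u_L}+2\widehat W_h$ at these $b$. Applying this to $u^-$,
$$V^u\le\widehat V^u+\gamma+\varepsilon/2+\alpha+48\gamma\le\widehat V^u+\varepsilon .\qquad∎$$

### C.2 Values and Quasi-Convex Risks (Proof of Theorem 5.2)

Here and in Appendix D we obtain error $O(\varepsilon)$ with failure probability $O(\delta)$, and then rescale both. Take $\kappa=\kappa_0$. The Hausdorff bound gives $|\widehat\rho^{\,*}-\rho^*|\le\varepsilon$ for every Lipschitz $\rho$.

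Let $\rho$ be quasi-convex, with maximizer $\widehat F\in\widehat{\mathcal C}$. The set $\mathcal K=\{G:\rho(G)\le\widehat\rho^{\,*}-3\varepsilon\}$ is convex. If it is empty, any policy will do. Otherwise it is at distance at least $3\varepsilon$ from $\widehat F$. By Lemma 3.1, we can choose $u$ with $\widehat F(u)\ge\sup_{\mathcal K}G(u)+2\varepsilon$. Then
$$F^{\pi_u}(u)\ge\widehat V^u-\varepsilon\ge\widehat F(u)-\varepsilon>\sup_{G\in\mathcal K}G(u).$$
So $F^{\pi_u}\notin\mathcal K$, and $\rho(F^{\pi_u})>\rho^*-4\varepsilon$. ∎

## D Proofs for Simultaneous Optimization (Section 6)

### D.1 All Risks

Take $\kappa=C2^Ld\lambda/\gamma=\widetilde O(d/\varepsilon^2)$, which is at least $\kappa_0$. For $u\in\mathcal U$ and $I\in\mathcal I$, let $T_h(s,b)$ and $\widehat T_h(s,b)$ be the true and empirical probabilities that $\pi_u$ ends with $Z\in I$, starting from $(h,s,b)$.

The function $\widehat T_{h+1}(s',b+r)$ is determined by $s'$ and by the values of $u_L$ and $\mathbb 1_I$ on $b+r+\Gamma$. Apply Lemma A.2 with $q=2^L+1$, $\eta=1$ and $\phi(y)=y+\gamma y^2$. For all $u,I,b$,
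$$\phi(\widehat P_x\widehat T_{h+1})\le P_x\phi(\widehat T_{h+1})+\kappa/n(x).$$
The induction for (5) gives $\phi(\widehat T_h)\le(1+\gamma)T_h+2W_h$. Hence $\|\widehat F^{\pi_u}-F^{\pi_u}\|_\infty\le9\gamma\le\varepsilon$ for all $u$. The same bound holds for mixtures of these policies.

Let $\mathcal K$ be the convex hull of the finitely many laws $\widehat F^{\pi_u}$. For every $u$,
$$\sup_{G\in\mathcal K}G(u)\ge\widehat V^{u_L}\ge V^u-2\varepsilon.$$
By Lemma 3.1, every $F\in\mathcal C$ is within $2\varepsilon$ of $\mathcal K$. Output a mixture whose empirical law maximizes $\rho$ over $\mathcal K$. Its true value is at least $\rho^*-3\varepsilon$.

### D.2 Finitely Many Risks

Suppose $\log|\mathcal R|\le d/\varepsilon$. Take $T=\lceil C(\lambda+\log|\mathcal R|)/\varepsilon^2\rceil$ and $\kappa=\kappa_0+16\gamma T$. Condition on a first sample satisfying Proposition 5.1. Fix $\rho$, its maximizer $\widehat F\in\widehat{\mathcal C}$, and $\varepsilon$-brackets $\mathcal I_0$ for $\widehat F$.

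Run exponential weights over $\mathcal I_0$ for $T$ rounds. In round $i$, the weights define $u^{(i)}\in\mathcal U$, and we simulate one episode of $\pi_i=\pi_{u^{(i)}}$. On reaching $x$, the simulation aborts with probability $\beta(x)$ and returns $Z_i=0$. Otherwise it reads the next unused entry of the second sample at $x$. If it completes, $Z_i$ is its return. Expert $I$ gains $\widehat F(I)-\mathbb 1_I(Z_i)$.

For the analysis, extend each second sample to an infinite i.i.d. sequence. By backward induction on (2), each simulation aborts with conditional probability at most $W_1(s_1)\le4\gamma$. This has two consequences.

First, the conditional law of $Z_i$ is within $4\gamma\le\varepsilon$ of $F^{\pi_i}$ in total variation.

Second, an $x$ with $\beta(x)<1$ is reached with conditional probability at most $4\gamma n(x)/\kappa$. Over $T$ rounds these probabilities sum to at most $n(x)/4$. So more than $n(x)$ entries are read with probability at most $e^{-\kappa/2}\le\delta/(M|\mathcal R|)$. If $\beta(x)=1$, nothing is read. Outside these events, the extension is never used.

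Let $\overline F=\frac1T\sum_iF^{\pi_i}$. Exponential weights has regret $O(\sqrt{T\log|\mathcal I_0|})\le\varepsilon T$. By Azuma's inequality, with probability at least $1-\delta/|\mathcal R|$, every $I\in\mathcal I_0$ satisfies
$$
\begin{aligned}
\widehat F(I)-\overline F(I)&\le\frac1T\sum_i\big[\widehat F(I)-\mathbb 1_I(Z_i)\big]+2\varepsilon\\
&\le\frac1T\sum_i\big[\widehat F(u^{(i)})-u^{(i)}(Z_i)\big]+3\varepsilon\\
&\le\frac1T\sum_i\big[\widehat V^{u^{(i)}}-F^{\pi_i}(u^{(i)})\big]+5\varepsilon\le6\varepsilon .
\end{aligned}
$$
Thus $\|\widehat F-\overline F\|_\infty\le7\varepsilon$, and the uniform mixture of the $\pi_i$ is $8\varepsilon$-optimal. A union bound over $\mathcal R$, together with Lemma 4.1 and D.1, proves Theorem 6.1. ∎

## E Proofs for Lower Bounds (Section 7)

### E.1 The Instances

The agent starts in a waiting state. It may leave at any of the first $\lfloor H/4\rfloor$ steps, and must leave by the last of them. It then descends a deterministic binary tree with between $S/8$ and $S/4$ leaves. An *arm* is a triple (step, leaf, action). There are $M_0\ge\max\{M/64,10\}$ arms. Every episode pulls exactly one, by step $H/2$. At most three further states are used afterwards.

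Unspecified rewards are zero, and spare actions duplicate other actions. We describe rewards before a common rescaling that puts returns in $[0,1]$. Only the arms' outcome laws are unknown. Let $K$ now denote the learner's number of episodes, and $N_x$ its number of pulls of arm $x$.

For $d=H$ we add a *steering stage*. Let $D=2\lfloor H/8\rfloor$. At step $H-D-1+i$, for $i\in[D]$, the agent chooses between the rewards $0$ and $3^i$. If the pull paid $3^i$, no carries occur in base 3. So, for $B\subseteq[D]$,
$$\text{the total }z(B)=\textstyle\sum_{i'\in B}3^{i'}\text{ can be reached if and only if }i\in B. \tag{6}$$

A sign vector is *paired* if its coordinates are grouped into consecutive pairs with opposite signs.

### E.2 One Functional (Proof of Theorem 7.1, Part 1)

Let $\rho$ be convex. The *value* of an arm is the best value of $\rho$ among policies that always pull it. Suppose there are two priors on an arm's law such that:

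- under the first, the value is at most $v_0$;
- under the second, the value is at least $v_0+5\varepsilon$;
- the induced laws of $n$ outcomes are within $0.1$ in total variation.

We show that $K\ge M_0n/10$. For assessment, let $E_x$ be the event that the estimate exceeds $v_0+2\varepsilon$. For optimization, let it be the event that the output pulls $x$ with probability above $1/2$.

Draw all arms independently from the first prior. The average over $x$ of $\mathbb P(E_x)$ is at most $0.1$. If $K<M_0n/10$, some $x$ therefore has $\mathbb P(E_x^c,\ N_x\le n)\ge0.8$. This event depends on arm $x$ only through its first $n$ outcomes. It thus keeps probability at least $0.7$ when arm $x$ is drawn from the second prior. In that case success requires $E_x$, using convexity of $\rho$ for optimization. This is a contradiction.

The mean, with Bernoulli rewards of parameters $1/2$ and $1/2+5\varepsilon$, gives $n\asymp\varepsilon^{-2}$. This is the standard bound, and it covers $d=1$ and bounded $H$.

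For large $H$, let an arm pay $3^i$ with probability $(1+\Delta\theta(i))/D$. Here $\theta\in\{\pm1\}^D$ is paired and $\Delta=40\varepsilon$. Draw two lists $\Theta_0,\Theta_1$, each of $w=\lfloor e^{D/64}\rfloor$ independent uniform paired vectors. Set
$$\rho(F)=\tfrac12\max_{\theta'\in\Theta_1}F\big(\{z(\{i:\theta'(i)=1\})\}\big).$$
This functional is convex and Lipschitz. By (6), an arm with parameter $\theta$ has value
$$\frac14+\frac\Delta{4D}\max_{\theta'\in\Theta_1}\langle\theta,\theta'\rangle.$$
By Hoeffding's inequality, all inner products between the two lists are at most $D/2$, except with probability $w^2e^{-D/16}\le e^{-D/32}$. The value gap is then at least $\Delta/8=5\varepsilon$.

Take $n=\lfloor D/(128\Delta^2)\rfloor$. Let $f_0,f_1$ be the densities of $n$ outcomes under the uniform priors on the two lists, relative to uniform outcomes. Both are averages of $w$ i.i.d. densities of squared $L^2$ norm $(1+\Delta^2)^n$. Hence
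$$\mathbb E\|f_0-f_1\|_2^2\le2(1+\Delta^2)^n/w\le4e^{-D/128}.$$
For large $D$, some choice of lists meets all three requirements, and $K\ge cMH/\varepsilon^2$. ∎

### E.3 Reduction for Many Functionals (Proof of Theorem 7.1, Part 2)

Let $\Delta=2^{24}\varepsilon\le1/7$. In both constructions below, arm $x$ draws a symbol $j$ from an alphabet $\Sigma$ with probability $(1+\Delta\theta_x(j))/|\Sigma|$. The vector $\theta_x$ is a paired sign vector on $k$ known coordinates, and is zero elsewhere.

By the Gilbert–Varshamov bound, we may let $\theta_x$ range over a set $\Theta_x$ with pairwise Hamming distances at least $k/4$ and
$$\max\{2,e^{k/16}\}\le|\Theta_x|\le2^{k/2}.$$
For distinct $\theta,\theta'\in\Theta_x$, put
$$B=\{j:\theta(j)>\theta'(j)\},\qquad\tau=\frac{|B|}{2|\Sigma|}.$$
Pairing gives $|B|\ge k/8$.

For each triple $(x,\theta,\theta')$ we will define a functional and an event $E$. Given a policy, let $X$ be the probability of $E$. Let $Y$ be the probability that $E$ occurs, $x$ is pulled and the symbol lies in $B$. Both are conditional on a symbol being drawn. We will verify that $\tau\ge2^{-14}$ and that, for a parameter $m\le c/\varepsilon$, every $\varepsilon$-optimal policy in every instance satisfies
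$$|X-\tau|\le114\varepsilon,\qquad X-Y\le\tau/8+57\varepsilon m. \tag{7}$$

**Lemma E.1.** *If (7) holds, then optimizing this family of at most $M_02^k$ functionals needs $K\ge cMk/\varepsilon^2$.*

*Proof.* Take two instances that differ only at arm $x$, with parameters $\theta$ and $\theta'$. Suppose one policy is $\varepsilon$-optimal in both for the functional of $(x,\theta,\theta')$. Write $X,Y$ for its probabilities under $\theta$, and $X'$ for its probability of $E$ under $\theta'$. For small $c$, (7) gives $X\ge0.9\tau$ and $X-Y\le\tau/5\le X/4$.

Passing from $\theta$ to $\theta'$ multiplies the contribution $Y$ by $\frac{1-\Delta}{1+\Delta}$. It multiplies the rest of $X$ by at most $\frac{1+\Delta}{1-\Delta}$. Therefore
$$X-X'\ge2\Delta\Big(\frac Y{1+\Delta}-\frac{X-Y}{1-\Delta}\Big)\ge\frac{\Delta X}2\ge\frac{\Delta\tau}4\ge256\varepsilon .$$
But (7) gives $|X-X'|\le228\varepsilon$. So, given the other arms, the learner's complete output is correct for at most one value of $\theta_x$.

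Draw all $\theta_x$ independently and uniformly, and choose $x$ with $\mathbb EN_x\le K/M_0$. Let $\mathbb P$ be the joint law of the parameters, the data and the output. Let $\mathbb Q$ be the same law when arm $x$ emits uniform symbols instead. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Delta^2K/M_0$.

Under $\mathbb Q$, the parameter $\theta_x$ is independent of the output and the other parameters. So success has probability at most $1/|\Theta_x|$, while under $\mathbb P$ it has probability at least $0.9$. By data processing,
$$\Delta^2K/M_0\ge0.9\log|\Theta_x|-0.33\ge0.4\log|\Theta_x|\ge k/40.\qquad∎$$

### E.4 Lipschitz Risks

Let $\Sigma=[m]\times[D]$ and $k=mD$, so that $\tau\ge1/16$. Give the pairs $(x,j)$, $j\in[m]$, distinct offsets $o(x,j)$ that are positive multiples of $3^{D+1}$. On symbol $(j,i)$, arm $x$ pays $o(x,j)+3^i$. The steering stage follows. At step $H$ the agent may take a bonus $\Lambda$ that exceeds every total attainable without it. Let $E$ be the event that it does.

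Write $B_j=\{i:(j,i)\in B\}$ and $z_j=\Lambda+o(x,j)+z(B_j)$. Define the Lipschitz functional
$$\rho(F)=-\frac12\max\Big\{\big|F([\Lambda,\infty))-\tau\big|,\ \max_{j\le m}\Big|F(\{z_j\})-\frac{|B_j|}{2k}\Big|\Big\}.$$

Consider the policy that pulls $x$ and, on a symbol $(j,i)\in B$, steers to $z_j$ with probability $1/(2(1+\Delta\theta_x(j,i)))$. In all other cases it declines the bonus. This policy has value 0, so $\rho^*=0$ in every instance.

An $\varepsilon$-optimal policy therefore has $|X-\tau|\le2\varepsilon$. By (6), the return $z_j$ requires the bonus, arm $x$ and a symbol in $B$. Hence $Y\ge\sum_jF(\{z_j\})\ge\tau-2\varepsilon m$, and (7) holds.

Choose $m=\lfloor c\min\{(\log N)/D,\,1/\varepsilon\}\rfloor$. The hypotheses of the theorem ensure that $m\ge1$ and $M_02^k\le N$. Lemma E.1 proves part 2 for $d=H$. ∎

### E.5 Distortion Risks

**The MDP.** Let $m$ be a multiple of 2048 with $C\log M\le m\le c/\varepsilon$. Take $\Sigma=\{0,\dots,m-1\}$ and $k=m/1024$, so that $\tau\ge k/(16m)=2^{-14}$.

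Give each arm a set $C_x\subset\Sigma$ made of $k/2$ pairs $\{2i,2i+1\}$, with $|C_x\cap C_{x'}|\le k/256$ for $x\ne x'$. Random sets have this property with positive probability, since each overlap exceeds four times its mean with probability $e^{-\Omega(m)}$. The vector $\theta_x$ is supported on $C_x$.

A pull pays 5 or 6, each with probability $1/4$, and in these cases no further reward follows. Otherwise it draws a symbol $J$ and pays $J/m$. It then moves to an *active* state if $J\in C_x$, and to an *inactive* state if not, where it stays until step $H$.

At step $H$, put $e=1$ if the state is active and the agent takes action 1. Put $e=0$ otherwise. The last reward comes from one of two equally likely branches:

- it is $1/m$ with probability $(1+2e)/4$, and 0 otherwise;
- it is $4+2e\sigma$, for a uniform sign $\sigma$.

Returns lie in $[0,7]$. Let $E=\{e=1\}$. Write $\Pr$ for probability given that a symbol is drawn, and let $X_B=\Pr(e=1,J\in B)$.

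**The distortion.** Define cell $j$ as the interval $\big[\frac34+\frac{m-1-j}{4m},\ \frac34+\frac{m-j}{4m}\big]$. Let $g$ be continuous with $g(0)=0$ and with slope

- 2 on $[\frac14,\frac14+\frac\tau8]$;
- 0 on $[\frac14+\frac\tau8,\frac14+\frac\tau4]$ and on each cell $j\notin B$;
- 1 elsewhere.

Then $g(1)\in[\frac34,1]$, so $g/g(1)$ is a 3-Lipschitz distortion. Its risk, applied to $Z/7$, is
$$\rho=\frac1{7g(1)}\int_0^7g(\mathbb P(Z>t))\,dt.$$

**Computing the risk.** By pairing, under any policy, $\Pr(J>j)$ and $\Pr(J=j)$ are within $\Delta/m$ of their values for uniform $J$. Below, "const" denotes a quantity independent of the policy, and $\pm$ denotes a bound on the error.

For $t\in[1,5)$ we have $\mathbb P(Z>t)\in[\frac12,\frac34]$, and for $t\ge6$ we have $\mathbb P(Z>t)\le\frac18$. On both ranges $g$ is the identity. For $t\in[5,6)$ we have $\mathbb P(Z>t)=\frac14+\frac X8$. Also $\mathbb E(Z-1)_+=3+\frac1{4m}\sum_j\Pr(J>j)$. Therefore
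$$\int_1^7g(\mathbb P(Z>t))\,dt=\text{const}+\frac{(\tau-|X-\tau|)_+}8\pm\frac\Delta{4m}.$$

For $t\in[j/m,(j+1)/m)$,
$$\mathbb P(Z>t)=\frac34+\frac14\Big[\Pr(J>j)+\frac{\Pr(J=j)}4+\frac{\Pr(J=j,\,e=1)}2\Big].$$
Since $\Delta\le1/7$, this number lies in cell $j$. Therefore
$$\int_0^1g(\mathbb P(Z>t))\,dt=\text{const}+\frac{X_B}{8m}\pm\frac{5\Delta}{16m}.$$

Adding the two integrals,
$$56\,g(1)\,\rho=\text{const}+(\tau-|X-\tau|)_++\frac{X_B}m\pm\frac{5\Delta}m. \tag{8}$$

**Verifying (7).** Consider the policy that pulls $x$, sets $e=1$ on $j\in B$ with probability $1/(2(1+\Delta\theta_x(j)))$, and sets $e=0$ otherwise. It has $X=X_B=\tau$. Since $m$ exceeds a large constant, $10\Delta/m\le\varepsilon$. So by (8), every $\varepsilon$-optimal policy satisfies
$$\min\{\tau,|X-\tau|\}+\frac{\tau-X_B}m\le57\varepsilon .$$
The minimum cannot equal $\tau$, because $\tau-1/m>57\varepsilon$. Writing $\tau-X_B=(\tau-X)+(X-X_B)$, we obtain
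$$\tfrac12|X-\tau|+\frac{X-X_B}m\le57\varepsilon .$$

Finally, an arm $x'\ne x$ contributes to $X_B$ only through symbols in $C_x\cap C_{x'}$. Hence $X_B-Y\le(1+\Delta)k/(256m)\le\tau/8$, and (7) holds.

Choose $m$ to be a small constant multiple of $\min\{\log N,1/\varepsilon\}$. The hypotheses of the theorem ensure that $m\ge C\log M$ and $M_02^k\le N$. Lemma E.1 proves part 2 for $d=1$. ∎
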